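# High-Dimensional Structured Interpolation under Gaussian Design

Claude

*Autonomous unpublished manuscript*

## Abstract

A regression quantile passes exactly through some of the samples. The largest number $\nu$ of samples that a parameter from a structured set can interpolate has been proposed as the measure of sample complexity for structured quantile regression. For Gaussian designs we determine $1+E\nu$ up to universal constant factors, for every closed convex cone and every sample size $n$. This also covers every compact convex parameter set under Gaussian noise. The answer is a first moment threshold given by the far tail of the conic intrinsic volumes, and it can be computed from local Gaussian widths and packing numbers.

The Gaussian width $w$ alone does not determine $\nu$. When $1\ll w^2\ll n$, the best bound in terms of $w$ is $(6n^2w^2/\pi)^{1/3}$, and the $\ell_1$ norm attains it in superpolynomial dimension. In particular, the bound $\nu=O(w^2)$ stated in earlier work does not hold. We deduce limits for recovery under adversarial erasures and corruptions. We also exhibit a regime in which quantile regression recovers the true parameter exactly although a wrong parameter fits more samples.

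## 1 Introduction

The theory of structured estimation rests on one geometric fact: about $w^2$ Gaussian measurements identify a parameter under a convex constraint, where $w$ is the Gaussian width of the cone of feasible errors (Chandrasekaran et al., 2012; Amelunxen et al., 2014). This describes a typical set of measurements. Many questions in robust regression concern instead the worst subset of a given sample. For a set $\mathcal U\subset\mathbb R^p$ of nonzero or noisy errors, the relevant quantity is

$$\nu(\mathcal U)=\max_{u\in\mathcal U}\ \big|\{i\le n:\ y_i=\langle x_i,\theta^*+u\rangle\}\big|. \tag{1}$$

Without structure, (1) is essentially $\min\{n,p\}$. It counts the exact fits of a regression quantile (Koenker, 2005) and controls the largest attainable breakdown point (Mili & Coakley, 1996).

Sivakumar & Banerjee (2017) introduced (1) for the error set of a norm regularized estimator and called it the number of interpolated samples (NIPS). They proposed that it determines the sample complexity of structured quantile regression. Their Theorem 3.1 and its corollaries state that it is $O(w^2)$ for the usual atomic norms, for example $O(s\log p)$ for $s$-sparse vectors.

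In this paper we determine NIPS for Gaussian designs. If $V$ is distributed according to the intrinsic volumes of a closed convex cone, we prove that

$$1+E\nu\ \asymp\ 1+\max\Big\{k:\ \binom nk P(V>k)\ge1\Big\}, \tag{2}$$

with universal constants and no condition relating $n$ to the dimension. The mean of $V$, which is about $w^2$, governs a typical subset of the samples. By (2), the far tail of $V$ governs the worst subset. We also give an equivalent metric formula, and two-sided estimates of that tail for every convex cone.

The resulting behavior differs from what was expected. Three cones with $w^2\asymp\log p$ can have $\nu$ of order $\log p$, $(n\log p)^{1/2}$ and $(n^2\log p)^{1/3}$. For each of the three norms treated by Sivakumar & Banerjee (2017), we give examples with $\nu\asymp(n^2w^2)^{1/3}$, so their uniform bound fails once $n\gg w^2$. This does not contradict their estimation error bounds. Nor does it contradict bounds on the number of samples that the estimator itself interpolates (Belloni & Chernozhukov, 2011).

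Two lines of earlier work are close to ours. Davenport et al. (2009), Voroninski & Xu (2016) and Han & Xu (2017) give sufficient conditions for sparse recovery to survive the deletion of rows. In the study of random hyperplane tessellations, Oymak & Recht (2015) prove upper bounds involving local widths and covering numbers. Dirksen et al. (2022) and Dirksen & Strachan (2025) show that a cubic dependence on the accuracy can be necessary there. Our exponent $1/3$ has the same origin, and the use of Dvoretzky's theorem in lower bounds comes from that work. To our knowledge, a two-sided characterization of (1) for all convex cones is new. Its lower bound combines the Dvoretzky argument with the planting proof, due to Mossel et al. (2022), of the spread lemma of Alweiss et al. (2021) and Frankston et al. (2021).

Section 2 fixes the setting. Section 3 states the characterization and evaluates it for specific norms. Section 4 gives the sharp bound in terms of $w$ and the consequences for recovery. Section 5 concludes, and the Appendix contains the proofs.

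## 2 Background and Preliminaries

Throughout, $c,C>0$ are universal constants whose values may change, and $\asymp$ denotes equality up to such constants. We write $B$ for the Euclidean unit ball and $\|\cdot\|$ for the Euclidean or operator norm.

**Problem formulation:** We observe $y=X\theta^*+\omega$, where the rows $x_i$ are independent $N(0,I_p)$ vectors and $\omega$ is independent of $X$. For a norm $R$ with unit ball $\Omega_R$, the error set of the regularized estimator is (Banerjee et al., 2014)

$$\mathcal C=\{u:\ R(\theta^*+u)\le R(\theta^*)+\tfrac12R(u)\}.$$

**Reduction to cones:** Let $\mathcal K\ne\{0\}$ be a closed cone in $\mathbb R^d$, let $T=\mathcal K\cap S^{d-1}$, and let $g_1,\dots,g_n$ be independent $N(0,I_d)$ vectors. Call a set $I$ of indices *feasible* if some $u\in T$ satisfies $\langle g_i,u\rangle=0$ for all $i\in I$. Subsets of feasible sets are feasible. Define

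$$\nu_n(\mathcal K)=\max\{|I|:\ I\subset\{1,\dots,n\}\text{ feasible}\},\qquad q_k=P(\{1,\dots,k\}\text{ is feasible}).$$

When $\omega=0$, this is (1) for $\mathcal U=\mathcal K\setminus\{0\}$. When $\omega\sim N(0,\sigma^2I)$ with $\sigma>0$ and $\mathcal U$ is compact, taking $g_i=(x_i,-\omega_i/\sigma)$ gives

$$\nu(\mathcal U)=\nu_n\big(\mathrm{cone}(\mathcal U\times\{\sigma\})\big). \tag{3}$$

An invertible covariance $\Sigma$ for the rows is absorbed by replacing $\mathcal K$ with $\Sigma^{1/2}\mathcal K$.

**Gaussian width and packing:** Let $w(J)=E\sup_{v\in J}\langle g,v\rangle$. For convex $\mathcal K$, the local width is

$$W(r)=\sup_{u\in T}\,w\big((\mathcal K-u)\cap rB\big).$$

It is nondecreasing, and convexity gives $W(ar)\le aW(r)$ for $a\ge1$. Let $N(r)$ be the largest size of a subset of $T$ whose pairwise distances exceed $r$. For $k\ge 1$ put

$$\rho_k=\min\Big\{1,\ \inf\big\{rN(r)^{1/k}:\ r>0,\ W(r)\le r\sqrt k\big\}\Big\}.$$

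The sequence $\rho_k$ is nonincreasing.

**Conic intrinsic volumes:** The intrinsic volumes $v_0,\dots,v_d$ of a closed convex cone form a probability distribution. Let $V$ have this law. If the cone is not a subspace, Crofton's formula states that $q_k=2(v_{k+1}+v_{k+3}+\cdots)$ (Amelunxen et al., 2014, Section 5). Hence $P(V>k)=(q_k+q_{k+1})/2$. For a subspace, $P(V>k)=q_k$. In both cases,

$$q_k/2\le P(V>k)\le q_k. \tag{4}$$

**Gaussian inequalities:** We use Gaussian concentration and standard empirical process bounds (Boucheron et al., 2013; Vershynin, 2018), together with two further results.

1. *Two-sided Chevet inequality* (Vershynin, 2018, Theorem 11.2.4). If $J\subset rB$ and $G$ is an $m\times d$ standard Gaussian matrix, then
$$E\sup_{a\in S^{m-1}}\Big|\sup_{v\in J}\langle a,Gv\rangle-w(J)\Big|\le Cr\sqrt m. \tag{5}$$

2. *Gordon's comparison* (Gordon, 1985). Let $(A_{ij})$ and $(A'_{ij})$ be finite centered Gaussian arrays. Suppose $EA_{ij}A_{i'j'}\ge EA'_{ij}A'_{i'j'}$ always, with equality when $i=i'$. Then for any constants $t_{ij}$, the variable $\min_i\max_j(A_{ij}-t_{ij})$ stochastically dominates $\min_i\max_j(A'_{ij}-t_{ij})$.

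## 3 Number of Interpolated Samples

A short calculation shows why $\nu$ must grow with $n$. Let $\theta^*$ have $s$ nonzero entries equal to $\pm s^{-1/2}$, let $\omega\sim N(0,I)$, and let $p\ge Cn$. The $k$ responses closest to zero form a vector $y_I$ of norm about $k^{3/2}/n$. With high probability all singular values of $X$ exceed $\sqrt p/2$, so the least norm solution of $X_I\theta=y_I$ satisfies

$$\|\theta\|_1\le\sqrt p\,\|\theta\|\le2\|y_I\|.$$

For $k=c(n^2s)^{1/3}$ this is at most $\|\theta^*\|_1$, and so $\theta-\theta^*\in\mathcal C$.

Two effects combine in general. A search over well separated parameters finds one with unusually many small residuals. A small perturbation inside the convex set then makes those residuals exactly zero. The quantity $\rho_k$ accounts for the first effect through $N$ and for the second through $W$. Define

$$k_n^*=\max\Big(\{0\}\cup\Big\{1\le k\le n:\ \binom nkP(V>k)\ge1\Big\}\Big),\qquad \kappa_n=\min\{k\ge1:\ \rho_k\le k/n\}.$$

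**Theorem 3.1** *For Gaussian rows, every closed convex cone $\mathcal K\ne\{0\}$ and every $n\ge1$,*

$$1+E\nu_n(\mathcal K)\ \asymp\ 1+k_n^*\ \asymp\ \kappa_n .$$

*Moreover, $E\nu_n\le k^*_n+2$ and $\mathrm{Var}(\nu_n)\le E\nu_n$.*

By (4), $\binom nkP(V>k)$ is within a factor of two of the expected number of feasible $k$-sets. The theorem therefore says that the union bound gives the right order, although feasible sets overlap and are strongly dependent. For the lower bound we plant a feasible set and then resample it from the posterior. We show that at least half of the resampled set consists of rows that were not planted.

The packing term in $\rho_k$ cannot be dropped. Consider the cone over $B^D\times bB^M\times\{1\}$, where $n\gg D$, $M\gg n$ and $b\sqrt M=D^{3/2}/n$.

- Since $W(r)\le C(r\sqrt D+b\sqrt M)$ for $r\le1$, the width condition holds at $r=k/n$ already for $k=CD$.
- The width condition forces $r\ge cb\sqrt{M/k}$, while $N(r)\ge(c/r)^D$. Hence $\kappa_n\ge cD\log(n/D)/\log\log(n/D)$.

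The proof also describes the large deviations of the intrinsic volumes.

**Theorem 3.2** *There is a universal integer $C_0$ such that, for every closed convex cone $\mathcal K\neq\{0\}$ and every $k\ge1$,*

$$(c\,\rho_{C_0k})^k\le P(V>k)\le(C\rho_k)^k .$$

The inequalities of Amelunxen et al. (2014) and McCoy & Tropp (2014) bound this tail from above in terms of $EV$. The closest two-sided result that we know is that of Mourtada (2023), who expresses sums of Euclidean intrinsic volumes through local widths and covering numbers.

The error set $\mathcal C$ need not be convex. At bounded signal-to-noise ratio, Theorem 3.1 nevertheless determines its NIPS for every norm.

**Corollary 1** *Let $R$ be any norm, let $\omega\sim N(0,\sigma^2I)$ with $\sigma>0$, and suppose $\|\theta^*\|\le b_0\sigma$. Let $\mathcal K_0$ be the convex cone over $\{u:R(\theta^*+u)\le R(\theta^*)\}\times\{\sigma\}$. Then $1+E\nu(\mathcal C)$ and $\kappa_n(\mathcal K_0)$ agree up to factors depending only on $b_0$.*

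We next consider three standard atomic norms. We write $h$ for the parameter of the $k$-support norm.

**Corollary 2** *Let $n\to\infty$, $\omega\sim N(0,I)$ and $\|\theta^*\|=1$. Suppose $\theta^*$ has $s$ nonzero coordinates of equal magnitude or, in the group case, $s$ nonzero groups of equal norm. In each case below, if $w_0^2\le n$, then with probability tending to one*

$$\nu(\mathcal C)\asymp(n^2w_0^2)^{1/3}.$$

| Norm | Regime | $w_0^2$ |
|---|---|---|
| $\ell_1$ | $p\ge n^2$ | $s\log p$ |
| $\ell_1/\ell_2$, with $N_{\mathcal G}$ disjoint groups of size $l$ | $N_{\mathcal G}\ge n^2$ | $s(l+\log N_{\mathcal G})$ |
| $k$-support, with $h\le s$ | $p\ge n^2$ | $s\log p$ |

In these regimes, $w_0^2$ is the order of the bound stated in Corollaries 1–3 of Sivakumar & Banerjee (2017). The true value is larger by the factor $(n/w_0^2)^{2/3}$.

Other exponents also occur.

**Corollary 3** *For the monotone cone $\{u\in\mathbb R^p:u_1\le\dots\le u_p\}$ with $p\ge2$ and $\log p\le n\le\sqrt p$,*

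$$1+E\nu_n\asymp\sqrt{n\log p}.$$

The monotone cone has squared width of order $\log p$. So does a subspace of dimension $\lceil\log p\rceil$, for which $\nu_n\le\log p$. So does the $\ell_1$ descent cone at a 1-sparse vector, which is treated in the next section. No function of $n$ and the width determines NIPS.

## 4 Structured Recovery

We first find the best bound that the Gaussian width does imply. We then apply it to erasures and corruptions, and finally to quantile regression.

### 4.1 Sharp Bound in Terms of Gaussian Width

Let $Q$ be the quantile function of $|g|$ for $g\sim N(0,1)$. Let $\Gamma:[0,1]\to[0,1]$ be the inverse of $\alpha\mapsto\int_0^\alpha Q(t)^2dt$, and set $\Gamma(x)=1$ for $x>1$. The function $\Gamma$ is concave. Since $Q(t)\ge t\sqrt{\pi/2}$, with asymptotic equality as $t\to0$, we have

$$cx^{1/3}\le\Gamma(x)\le(6x/\pi)^{1/3}\ \text{ on }[0,1],\qquad \Gamma(x)\sim(6x/\pi)^{1/3}\ \text{ as }x\to0. \tag{6}$$

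**Theorem 4.1** *(a) Let $\mathcal K\ne\{0\}$ be any closed cone in $\mathbb R^p$, convex or not, and let $w=w(\mathcal K\cap S^{p-1})$. Let $\omega$ be any noise vector independent of the Gaussian design. For $t\ge1$, with probability at least $1-4e^{-t^2/2}$,*

$$\nu(\mathcal K\setminus\{0\})\le n\,\Gamma\big((w+t)^2/n\big)+Ct\sqrt n .$$

*(b) Let $\mathcal K$ be the descent cone of the $\ell_1$ norm at a vector with exactly $s$ nonzero entries, where $1\le s\le n$. If $n\to\infty$ and $\log n=o(\log p)$, then*

$$\nu_n(\mathcal K)=(1+o_P(1))\,n\,\Gamma(2s\log p/n).$$

The cone in (b) satisfies

$$w^2\le2s\log(p/s)+5s/4 \tag{7}$$

(Chandrasekaran et al., 2012, Proposition 3.10). Hence the leading term in (a) cannot be improved, including its constant. When $s\log p=o(n)$, part (b) reads $\nu_n\sim(12\,n^2s\log p/\pi)^{1/3}$.

### 4.2 Erasures and Corruptions

Let $\Theta$ be a convex set containing $\theta^*$, and suppose $\mathcal K=\mathrm{cone}(\Theta-\theta^*)$ is closed and nonzero. In the noiseless model, $n-\nu_n(\mathcal K)$ is the least number of responses in which another point of $\Theta$ differs from $\theta^*$. The usual minimum distance argument gives two equivalences.

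1. Every set of $m$ measurements determines $\theta^*$ within $\Theta$ if and only if $m>\nu_n(\mathcal K)$.
2. The parameter $\theta^*$ is the unique point of $\Theta$ fitting the most responses, after every corruption of at most $e$ of them, if and only if $2e<n-\nu_n(\mathcal K)$.

Theorem 3.1 therefore gives, for every such $\Theta$, the order of the number of measurements that must survive an adversary. It also gives the order of the gap between the correctable fraction of errors and $1/2$.

Suppose a fixed fraction $\alpha\in(0,1)$ of the measurements survives and $w\to\infty$. By Theorem 4.1, $(1+o(1))w^2/\Gamma^{-1}(\alpha)$ measurements suffice, and this is best possible in terms of $w$. For small $\alpha$ it is about $6w^2/(\pi\alpha^3)$, compared with $w^2/\alpha$ for random erasures.

### 4.3 Quantile Regression

Let $\mathcal L_\tau(\theta)=\sum_i\varrho_\tau(y_i-\langle x_i,\theta\rangle)$, where $\varrho_\tau(t)=|t|/2+(\tau-\frac12)t$. Minimizing this loss is often viewed as a convex substitute for maximizing the number of exact fits. Over a convex set, the substitute can succeed with polynomially fewer clean samples.

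**Theorem 4.2** *Let $n\to\infty$, $p\ge n^2$ and $s\log p\le n$, and fix $\tau\in(0,1)$. Let $\theta^*$ have $s$ nonzero entries $\pm s^{-1/2}$, and let $\Theta=\{\theta:\|\theta\|_1\le\sqrt s\}$. Suppose $m\le n/2$ fixed entries of $\omega$ are zero and the others are independent $N(0,1)$. The following hold with probability tending to one.*

*(a) If $m\ge C(ns\log p)^{1/2}$, then $\theta^*$ is the unique minimizer of $\mathcal L_\tau$ over $\Theta$.*

*(b) If $m\ge C(n^2s\log p)^{1/3}$, then $\theta^*$ interpolates more samples than any other point of $\Theta$.*

*(c) If $m\le c(n^2s\log p)^{1/3}$, then some point of $\Theta$ whose support is disjoint from that of $\theta^*$ interpolates more samples than $\theta^*$.*

Part (a) is a standard type of corrupted sensing bound (compare Foygel & Mackey, 2014), included for contrast with (b) and (c). The two thresholds differ by the factor $(n/(s\log p))^{1/6}$. Between them, quantile regression returns $\theta^*$ exactly and maximal interpolation does not.

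## 5 Conclusions

For Gaussian designs, the number of samples that a convex cone can interpolate agrees with its first moment threshold up to universal constants. It depends on the far tail of the intrinsic volumes, and it can be as large as $(6n^2w^2/\pi)^{1/3}$. It governs recovery under adversarial erasures and corruptions, while quantile regression can succeed with fewer clean samples than this number. Our lower bound uses both convexity and the Gaussian law. We do not know whether the first moment threshold is correct for every nonconvex closed cone.

## Appendix: Proofs

### A.1 The first moment

**Lemma A.1** *For every closed convex cone $\mathcal K\ne\{0\}$ and every $k\ge1$, we have $q_k\le(C\rho_k)^k$.*

*Proof.* We may assume $\rho_k<1$. It suffices to show that $q_k\le N(r)(Cr)^k$ whenever $r<1$ and $W(r)\le r\sqrt k$.

Let $G$ have rows $g_1,\dots,g_k$. Fix $u\in T$ and set

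$$J=\{v\in(\mathcal K-u)\cap2rB:\ v\perp u\}.$$

Suppose $Gu'=0$ for some $u'\in T$ with $\|u'-u\|\le r$. Then $\langle u,u'\rangle\ge1/2$, so $v=u'/\langle u,u'\rangle-u$ lies in $J$, and $Gu=-Gv$. Hence

$$\|Gu\|\le H:=\sup_{v\in J}\|Gv\|.$$

Since $J\perp u$, the variable $H$ is independent of $Gu$. It is a $2r$-Lipschitz function of $G$, and (5) gives $EH\le W(2r)+Cr\sqrt k\le Cr\sqrt k$. By Gaussian concentration, $EH^k\le(Cr\sqrt k)^k$.

The density of $Gu$ is at most $(2\pi)^{-k/2}$, and the unit ball of $\mathbb R^k$ has volume at most $(2\pi e/k)^{k/2}$. Therefore

$$P(\|Gu\|\le H)\le(e/k)^{k/2}EH^k\le(Cr)^k .$$

Summing over a maximal $r$-separated subset of $T$ proves the claim. ∎

### A.2 A planted distribution

Let $\gamma=N(0,I_d)$. For a unit vector $z$ and $\varepsilon\in(0,1]$, let $P_z=N(0,I-(1-\varepsilon^2)zz^\top)$ and $\ell_z=dP_z/d\gamma$. We use the pseudometric

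$$D(z,z')=\|zz^\top-z'z'^\top\|=\sqrt{1-\langle z,z'\rangle^2}\le\|z-z'\|.$$

For the laws $N(0,I-A)$ and $N(0,I-A')$, the product of the likelihood ratios has $\gamma$-integral $\det(I-AA')^{-1/2}$. Thus

$$\chi(z,z'):=\int\ell_z\ell_{z'}\,d\gamma=\big(1-(1-\varepsilon^2)^2\langle z,z'\rangle^2\big)^{-1/2}\le\frac1{\max\{\varepsilon,D(z,z')\}}. \tag{8}$$

The next lemma bounds an energy of the kind used in projection theorems (Kaufman, 1968).

**Lemma A.2** *There is a universal integer $C_0\ge256$ with the following property. Let $\mathcal K\ne\{0\}$ be a closed convex cone, and suppose $m\ge1$, $k\ge C_0m$ and $\rho:=\rho_k>0$. Then there are $\varepsilon\in(0,1]$ and a finitely supported random vector $z\in T$ such that:*

*(i) for each value of $z$, a set of $m$ independent rows from $P_z$ is feasible with probability at least $0.9$;*

*(ii) for an independent copy $z'$ and all $j\le m$, we have $E\chi(z,z')^j\le3(32/\rho)^j$.*

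*Proof.* **Step 1: the scale.** Let

$$\varepsilon=\sup\{r\in(0,\rho]:\ W(r)\ge r\sqrt k/2\}.$$

This set is nonempty. Otherwise the definition of $\rho_k$ would give $N(r)\ge(\rho/r)^k$ for all $r\le\rho$. Since $N(r)\le(3/r)^{\dim\mathcal K}$, this would force $\dim\mathcal K\ge k$. At a unit vector $u$ in the relative interior of $\mathcal K$, the set $(\mathcal K-u)\cap rB$ is a ball of dimension $\dim\mathcal K$ for small $r$. Then $W(r)\ge r\sqrt{2k/\pi}$, a contradiction.

By monotonicity, $W(\varepsilon)\ge\varepsilon\sqrt k/2$. Choose $u_0\in T$ so that the compact convex set $J=\frac12\big((\mathcal K-u_0)\cap\varepsilon B\big)$ satisfies

$$w(J)\ge\varepsilon\sqrt k/6. \tag{9}$$

The definitions of $\varepsilon$ and $\rho_k$ also give

$$N(r)\ge(\rho/r)^k\qquad\text{for }\varepsilon<r\le\rho. \tag{10}$$

**Step 2: spherical midpoints.** For $a,b\in T$ we define $\mu=\mathrm{mid}(a,b)\in T$ as follows. If $a+b\ne0$, put $\mu=(a+b)/\|a+b\|$. If $b=-a$, then $\mathcal K$ contains the line through $a$. By (9), $\dim\mathcal K\ge2$, so $\mathcal K$ also contains a unit vector orthogonal to $a$, which we take as $\mu$. In both cases,

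$$b=(2\mu\mu^\top-I)a,\qquad a=(2\mu\mu^\top-I)b,\qquad \mu-a/2\in\mathcal K. \tag{11}$$

Put $r_l=\rho4^{-l}$, and let $L\ge0$ be the number of indices $l\ge1$ with $r_l>\varepsilon$. For $1\le l\le L$, let $U_l$ be uniform on a largest subset of $T$ with pairwise distances exceeding $r_l$. By (10), this subset has at least $4^{lk}$ points. Take the $U_l$ independent, set $U_0=Z_{L+1}=u_0$, and define

$$Z_l=\mathrm{mid}(U_l,Z_{l+1})\quad(l=L,\dots,0),\qquad z=Z_0 .$$

**Step 3: proof of (i).** By (11), $z-u_0/2\in\mathcal K$. Also $u_0/2+J\subset\mathcal K$ and $J\subset\frac12B$. Hence $z+J\subset\mathcal K\setminus\{0\}$.

Represent the $m$ rows as $Y=G(I-(1-\varepsilon)zz^\top)$, with $G$ standard Gaussian. For $v\in J$,

$$Y(z+v)=Gv+\big(\varepsilon-(1-\varepsilon)\langle z,v\rangle\big)Gz,$$

and the last term has norm at most $2\varepsilon\|Gz\|$. By (5), (9) and Markov's inequality, with probability at least $0.9$,

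$$\min_{a\in S^{m-1}}\max_{v\in J}\langle a,Y(z+v)\rangle\ge\varepsilon\sqrt k/6-C\varepsilon\sqrt m>0,$$

provided $C_0$ is large enough. On this event no hyperplane separates the origin from the compact convex set $Y(z+J)$. So the origin belongs to this set, and the rows are feasible.

**Step 4: proof of (ii).** Fix $1\le l\le L$. Consider two outcomes of the construction that differ only in $U_l$, and mark the second with a tilde.

For $i<l$, the identity $Z_{i+1}=(2Z_iZ_i^\top-I)U_i$ gives $D(Z_{i+1},\tilde Z_{i+1})\le2D(Z_i,\tilde Z_i)$. Moreover, $U_l=(2Z_lZ_l^\top-I)Z_{l+1}$ and $Z_{l+1}=\tilde Z_{l+1}$. Therefore

$$\|U_l-\tilde U_l\|\le2^{l+1}D(z,\tilde z).$$

Let $t_l=\rho8^{-l}/4$. If $z$ and $\tilde z$ both lie within $D$-distance $t_l$ of one point, then $\|U_l-\tilde U_l\|\le r_l$, so $U_l=\tilde U_l$. Conditioning on $z'$ and on the other $U_i$ gives

$$P(D(z,z')\le t_l)\le4^{-lk}.$$

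This also holds trivially for $l=0$. Since $\varepsilon\ge r_{L+1}\ge t_{L+1}$, inequality (8) yields

$$E\chi^j\le t_0^{-j}+\sum_{l=0}^L4^{-lk}\,t_{l+1}^{-j}\le(32/\rho)^j\Big(1+\sum_{l\ge0}(8^j4^{-k})^l\Big)\le3(32/\rho)^j .$$

The last step uses $j\le k/2$ and $k\ge2$. ∎

### A.3 Proofs of Theorems 3.1 and 3.2

*Proof of Theorem 3.1.* We prove three inequalities, which together give both equivalences.

**First, $E\nu_n\le k_n^*+2$.** Assume $k_n^*<n$ and put $k=k_n^*+1$. Every $k$-subset of a feasible set is feasible, and $\binom{\nu}{k}\ge\nu-k+1$ for every integer $\nu\ge0$. By (4),

$$E\nu_n-k+1\le E\binom{\nu_n}k\le\binom nkq_k<2 .$$

**Second, $k_n^*\le C\kappa_n$.** For $\kappa_n\le k\le n$ we have $\rho_k\le\kappa_n/n$. By (4) and Lemma A.1,

$$\binom nkP(V>k)\le(eC\kappa_n/k)^k.$$

This is less than one when $k>eC\kappa_n$.

**Third, $\kappa_n\le C(1+E\nu_n)$.** Put $k=\kappa_n-1$ and $m=\lfloor k/C_0\rfloor$. We may assume $m\ge16$, since otherwise $\kappa_n$ is bounded by a constant. Then $\rho_k>k/n$, and Lemma A.2 supplies $\varepsilon$ and $z$.

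For an $m$-subset $I$ of $\{1,\dots,n\}$ and $g=(g_1,\dots,g_n)$, define

$$\Lambda_I(g)=E_z\prod_{i\in I}\ell_z(g_i),\qquad\bar\Lambda(g)=\binom nm^{-1}\sum_I\Lambda_I(g).$$

Consider the following experiment. Draw $I$ uniformly. Draw $g$ with density $\Lambda_I$ relative to $\gamma^{\otimes n}$. Finally, draw an $m$-subset $I'$ with probability proportional to $\Lambda_{I'}(g)$. We bound three failure events.

*The set $I'$ is infeasible.* The set $I'$ is a sample from the conditional law of $I$ given $g$, so $(g,I')$ has the same law as $(g,I)$. By Lemma A.2(i), this event has probability at most $0.1$.

*The likelihood ratio is small.* The marginal density of $g$ is $\bar\Lambda$, so

$$P(\bar\Lambda\le0.1)=\int_{\{\bar\Lambda\le0.1\}}\bar\Lambda\,d\gamma^{\otimes n}\le0.1.$$

*The overlap is large.* We have $\int\Lambda_I\Lambda_{I'}\,d\gamma^{\otimes n}=E\chi(z,z')^{|I\cap I'|}$. For $j>m/2$, the fraction of pairs of $m$-sets with overlap $j$ is at most $\binom mj(m/n)^j\le(4m/n)^j$. By Lemma A.2(ii) and $m\le k/256$,

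$$
\begin{aligned}
P\big(\bar\Lambda>0.1,\ |I\cap I'|>m/2\big)
&\le10\binom nm^{-2}\sum_{|I\cap I'|>m/2}\int\Lambda_I\Lambda_{I'}\,d\gamma^{\otimes n}\\
&\le30\sum_{j>m/2}\Big(\frac{128m}k\Big)^j\le60\cdot2^{-m/2}<0.3 .
\end{aligned}
$$

So with probability at least $1/2$, the set $I'\setminus I$ is feasible and has at least $m/2$ elements. Given $I$, the $n-m$ rows outside $I$ are independent standard Gaussian vectors. Hence $P(\nu_{n-m}\ge m/2)\ge1/2$ in the original model, and

$$E\nu_n\ge E\nu_{n-m}\ge m/4\ge c\kappa_n .$$

**The variance.** Deleting one row lowers $\nu_n$ by at most one. It can do so only if that row belongs to a fixed largest feasible set. The Efron–Stein inequality therefore gives $\mathrm{Var}(\nu_n)\le E\nu_n$. ∎

*Proof of Theorem 3.2.* The upper bound follows from (4) and Lemma A.1. For the lower bound, fix $m\ge1$ with $\rho_{C_0m}>0$ and apply Lemma A.2 with $k=C_0m$. The planted law of $m$ rows has a density whose second moment under $\gamma^{\otimes m}$ is $E\chi^m$. By the Cauchy–Schwarz inequality,

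$$0.81\le q_m\,E\chi^m\le3q_m(32/\rho_{C_0m})^m.$$

Now apply (4). ∎

### A.4 Proof of Theorem 4.1

*Proof of (a).* We apply Gordon's comparison with the chosen subset included in the outer index, in the spirit of Stojnic (2013).

Condition on $\omega$. Let $g\sim N(0,I_n)$, $g'\sim N(0,I_p)$ and $\xi\sim N(0,1)$ be independent of each other and of $X$. The outer index is $(u,\lambda,I)$, with $u\in T$, $\lambda\in\mathbb R$ and $|I|=k$. The inner index is a unit vector $a$ supported on $I$. Compare the processes

$$\langle a,Xu\rangle+\xi\qquad\text{and}\qquad\langle a,g\rangle+\langle g',u\rangle,$$

both shifted by $-\lambda\langle a,\omega\rangle$. The difference of their covariances is $(1-\langle a,a'\rangle)(1-\langle u,u'\rangle)$. It is nonnegative and vanishes when $u=u'$. Stochastic domination passes from finite index sets to these separable ones by monotone limits.

Suppose some nonzero point of $\mathcal K$ interpolates $k$ samples. Then $(Xu-\lambda\omega)_I=0$ for some outer index, so the first min–max is at most $\xi$. Since $P(\xi\le0)=1/2$,

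$$P(\nu\ge k)\le2P\Big(\inf_{\lambda,\,|I|=k}\|(g-\lambda\omega)_I\|\le\sup_{u\in T}\langle-g',u\rangle\Big). \tag{12}$$

With probability at least $1-e^{-t^2/2}$, the supremum in (12) is at most $w+t$.

To bound the infimum, note that strips in the plane form a VC class, and that $P(|g_i-\lambda\omega_i|\le x)\le P(|g_1|\le x)$. By symmetrization and bounded differences, with probability at least $1-e^{-t^2/2}$,

$$\big|\{i:|g_i-\lambda\omega_i|\le x\}\big|\le nP(|g_1|\le x)+\Delta\qquad\text{for all }\lambda\text{ and }x,$$

where $\Delta=Ct\sqrt n$. On this event, the $j$th smallest of the values $|g_i-\lambda\omega_i|$ is at least $Q((j-\Delta)_+/n)$. Hence, for $\Delta<k\le n$,

$$\inf_{\lambda,\,|I|=k}\|(g-\lambda\omega)_I\|^2\ge n\int_0^{(k-\Delta)/n}Q^2=n\,\Gamma^{-1}\big((k-\Delta)/n\big).$$

This exceeds $(w+t)^2$ whenever $n\Gamma((w+t)^2/n)+\Delta<k\le n$. Apply (12) with the least such $k$. If there is none, the bound is trivial. ∎

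Part (b) and the remaining examples use the following lemma.

**Lemma A.3** *Let $n\to\infty$. Let $y\sim N(0,\beta^2I_n)$ with $\beta>0$ be independent of a standard Gaussian matrix $G$ with $n$ rows. Let $J\subset rB$ be compact and convex, with $w(J)\ge\beta$ and $w(J)/(r\sqrt n)\to\infty$. Then some $\theta\in J$ satisfies at least*

$$(1-o_P(1))\,n\,\Gamma\big(w(J)^2/(\beta^2n)\big)$$

*of the equations $G\theta=y$.*

*Proof.* Put $x=w(J)^2/(\beta^2n)$. Fix $\delta\in(0,1)$ and let $k=\lfloor(1-\delta)n\Gamma(x)\rfloor$. By (6), $n\Gamma(x)\ge cn^{2/3}$.

Let $I$ index the $k$ smallest values of $|y_i|$. The empirical distribution function of the $|y_i|/\beta$ is within $O_P(n^{-1/2})$ of its expectation. So with probability tending to one,

$$\|y_I\|^2\le\beta^2n\,\Gamma^{-1}\big((1-\delta/2)\Gamma(x)\big)\le(1-\delta/2)\,w(J)^2,$$

where the last step uses the convexity of $\Gamma^{-1}$.

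The matrix $G_I$ is standard Gaussian, because $I$ depends only on $y$. By (5), the support function of $G_IJ$ is at least $(1-o_P(1))w(J)$ in every unit direction. The convex set $G_IJ$ therefore contains the centered ball of that radius, and so it contains $y_I$ with probability tending to one. Let $\delta\to0$. ∎

**A set of wrong parameters.** Consider the $\ell_1/\ell_2$ norm with $N_{\mathcal G}\ge n^2$ groups of size $l$. The $\ell_1$ norm is the case $l=1$. Let $\theta^*$ be a unit vector with $s\le n$ active groups of equal norm, so that $R(\theta^*)=\sqrt s$.

Form $n$ disjoint bins, each containing $M=\lfloor(N_{\mathcal G}-s)/n\rfloor$ inactive groups. Let $J$ consist of the vectors supported on these bins whose restriction to each bin has $R$-norm at most $\sqrt s/n$. Then $R\le\sqrt s$ on $J$, and $J\subset rB$ with $r=\sqrt{s/n}$. For independent $\zeta_j\sim N(0,I_l)$,

$$w(J)=\sqrt s\;E\max_{j\le M}\|\zeta_j\|\asymp\sqrt{s(l+\log N_{\mathcal G})}. \tag{13}$$

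In particular $w(J)/(r\sqrt n)\to\infty$. The responses are independent of the inactive columns of $X$, so Lemma A.3 applies to $J$ whenever the noise is zero or independent Gaussian with bounded variance.

*Proof of (b).* The descent cone depends only on the support and signs of $\theta^*$, so we may take its nonzero entries to be $\pm s^{-1/2}$. Here $l=1$ and $\log M\sim\log p$, so $w(J)^2\sim2s\log p$.

Since $J-\theta^*\subset\mathcal K\setminus\{0\}$, Lemma A.3 with $\beta=1$ gives the lower bound. For the upper bound, use (a) with $t=\sqrt{\log n}$, together with (6), (7) and the concavity of $\Gamma$. ∎

### A.5 Proofs of the corollaries

*Proof of Corollary 1.* We first show that $\kappa_n$ is stable under a linear map $A$ with $\|A\|,\|A^{-1}\|\le b$.

The map $f(u)=Au/\|Au\|$ is $2b^2$-Lipschitz on the sphere. With $r'=2b^2r$, this gives $N_{A\mathcal K}(r')\le N_{\mathcal K}(r)$. Also

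$$(A\mathcal K-f(u))\cap r'B\ \subset\ \|Au\|^{-1}A\big((\mathcal K-u)\cap b^2r'B\big).$$

So $W_{\mathcal K}(r)\le r\sqrt k$ implies $W_{A\mathcal K}(r')\le b^2W_{\mathcal K}(b^2r')\le b^4r'\sqrt k$. It follows that $\rho_{k'}(A\mathcal K)\le2b^2\rho_k(\mathcal K)$ for $k'\ge b^8k$, and hence

$$\kappa_n(A\mathcal K)\le\lceil2b^8\rceil\,\kappa_n(\mathcal K).$$

By the triangle inequality,

$$-\theta^*+R(\theta^*)\Omega_R\ \subset\ \mathcal C\ \subset\ 4R(\theta^*)\Omega_R. \tag{14}$$

Under (3), the left set corresponds to $\mathcal K_0$. The right set corresponds to $A\mathcal K_0$, where $A(u,t)=(4u+4t\theta^*/\sigma,\,t)$. The norms of $A$ and $A^{-1}$ are bounded in terms of $b_0$. Apply Theorem 3.1 to both cones. ∎

*Proof of Corollary 2.* For the $k$-support norm we use

$$\|v\|_1/\sqrt h\le R(v)\le\max\{\|v\|_1/\sqrt h,\ \sqrt h\,\|v\|_\infty\}.$$

The left inequality holds on the atoms. For the right one, the unit ball of the maximum is the convex hull of the vectors with $h$ entries $\pm h^{-1/2}$, and these are atoms. Consequently $R(\theta^*)=\sqrt{s/h}$. Since $h\le n$, we also have $R\le R(\theta^*)$ on the set $J$ constructed for the $\ell_1$ norm.

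In all three cases, therefore, $J-\theta^*\subset\mathcal C$. Lemma A.3 with $\beta^2=2$, together with (6) and (13), gives the lower bound.

For the upper bound, (14) shows that the unit vectors of $\mathrm{cone}(\mathcal C\times\{1\})$ have width at most $1+4R(\theta^*)w(\Omega_R)$. The standard bounds on $w(\Omega_R)^2$ for the three norms are $C\log p$, $C(l+\log N_{\mathcal G})$ and $Ch\log p$. So this width is at most $Cw_0$. Apply (3) and Theorem 4.1(a) with zero noise and $t=\sqrt{\log n}$. ∎

*Proof of Corollary 3.* For the monotone cone, $V$ is distributed as the number of cycles of a uniform permutation of $p$ elements (Amelunxen et al., 2014, Appendix D). It is therefore a sum of independent Bernoulli$(1/i)$ variables, $i=1,\dots,p$. The first of them equals one, so

$$P(V>k)\le(\log p)^k/k!.$$

This gives $k_n^*\le e\sqrt{n\log p}$.

For the lower bound we may assume $p$ is large. For $k\le n\le\sqrt p$, split $\{k+1,\dots,p\}$ into residue classes modulo $k$. In each class the sum of $1/i$ is at least $c\log p/k$. Requiring a success in every class gives

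$$P(V>k)\ge\big(c\min\{1,\log p/k\}\big)^k.$$

Since $\binom nk\ge(n/k)^k$ and $\log p\le n$, we obtain $1+k_n^*\ge c\sqrt{n\log p}$. Apply Theorem 3.1. ∎

### A.6 Proof of Theorem 4.2

Let $S$ index the $m$ clean samples. Let $T$ be the set of unit vectors in the descent cone, and put $w=w(T)$. By (7), $w^2\le Cs\log p$.

(a) Condition on $\omega$. Put $a_i=\tau-\frac12$ for $i\in S$ and $a_i=\varrho_\tau'(\omega_i)$ otherwise, so that $|a_i|\le1$. By convexity, for $u\in T$ and $t>0$,

$$\frac{\mathcal L_\tau(\theta^*+tu)-\mathcal L_\tau(\theta^*)}t\ \ge\ \frac12\sum_{i\in S}|\langle x_i,u\rangle|-\Big\langle\sum_ia_ix_i,\,u\Big\rangle .$$

Let $F$ be the infimum of the right side over $u\in T$. Symmetrization and contraction give

$$EF\ge m/\sqrt{2\pi}-2w\sqrt n.$$

Moreover, $F$ is a $2\sqrt n$-Lipschitz function of $X$. If $m\ge C\sqrt{ns\log p}$ with $C$ large enough, Gaussian concentration gives $F>0$ with probability tending to one.

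(b) Almost surely, $\theta^*$ interpolates exactly $m$ samples. Apply Theorem 4.1(a) with $t=\sqrt{\log n}$, and use (6). With probability tending to one, every other point of $\Theta$ interpolates fewer than $C(n^2s\log p)^{1/3}$ samples.

(c) Apply Lemma A.3 to the $n-m\ge n/2$ noisy samples, with $\beta^2=2$ and the set $J$ in (13). With probability tending to one, some point of $J\subset\Theta$ interpolates more than $c(n^2s\log p)^{1/3}$ samples. Its support is disjoint from that of $\theta^*$. ∎
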